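# A 0.481 Prophet Inequality for the Common-Base Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the common-base model, a decision maker observes $Z+X_1,\dots,Z+X_n$ in order and keeps one observation. The summands are independent, non-negative and integrable, and the base $Z$ is hidden. Correa, Fichtl, Jlibene, Laraki, Livanos, Schewior and Verdugo obtained a competitive ratio of $0.41$ with single-threshold policies that fall back on the last item, and showed that such policies cannot reach $0.475$.

We give a $0.481$-competitive algorithm. It uses the distributions of the $X_i$ and one random number, needs no information about $Z$, and meets its guarantee for every fixed value of $Z$. Hence, in contrast with the independent case, single thresholds are not worst-case optimal in this model. With another parameter, the algorithm earns at least $\frac12\mathbb E[\max_i X_i]+(\ln 2-\frac14)\mathbb E[Z]$, where the coefficient $\frac12$ is best possible. We also raise the guarantee of single-threshold policies with the last-item fallback from $0.41$ to $4/9$. Whether a competitive ratio of $1/2$ is attainable remains open.

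## 1 Introduction

A prophet inequality compares an online stopping rule with a prophet who knows all rewards in advance. For independent non-negative rewards with known distributions, one can earn half of the expected maximum, and no larger fraction can be guaranteed [10]. A single threshold is enough for this [11, 9]. Under arbitrary correlations no constant fraction is possible [7], so it is natural to ask how much is lost when the rewards share one hidden additive term.

Formally, let $X_1,\dots,X_n$ and $Z$ be independent non-negative random variables with finite means. In the *common-base model*, the decision maker knows the distribution of each $X_i$. At step $i$ it sees only $Y_i=Z+X_i$, which it must accept or reject irrevocably. A stopping time $\tau$ is *$\alpha$-competitive* if $\mathbb E[Y_\tau]\ge\alpha\,\mathbb E[\max_i Y_i]$. These assumptions hold throughout the paper. We write
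$$M=\max_{i\in[n]}X_i,\qquad \mu=\mathbb E[M],$$
so the prophet earns $\mu+\mathbb E[Z]$.

The best previous guarantee we know of is due to Correa et al. [4]. They study the class $\mathrm{ST}^\star$ of policies that accept the first observation reaching a fixed, possibly random, threshold, and accept $Y_n$ if there is none. They prove that $\mathrm{ST}^\star$ achieves $0.41$ [4, Theorem 2] and that its competitive ratio is below $0.475$ [4, Proposition 5]. They also ask whether algorithms outside this class can achieve $1/2$.

### 1.1 Our Results and Techniques

**Single-threshold policies.** In Section 2 we show that a random choice between two thresholds is $4/9$-competitive (Theorem 1). The starting point is the formula of [4] for the worst-case reward of a threshold. Our first threshold is the maximizer of that formula. The second is chosen so that, if it earns little, then $\mu$ is correspondingly small.

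**Beyond single thresholds.** Our main result, proved in Section 3, is a $0.481$-competitive algorithm that does not use the distribution of $Z$ (Theorem 2). This exceeds the upper bound for $\mathrm{ST}^\star$. The optimal competitive ratio of the model therefore lies in $[0.481,\,0.5]$ and is not attained by $\mathrm{ST}^\star$. A second choice of the algorithm's parameter gives the reward $\mu/2+(\ln2-\frac14)\mathbb E[Z]$, where $\ln 2-\frac14\approx0.443$.

The difficulty is that a large base makes a poor item look attractive. Our algorithm uses two devices to limit the resulting loss.

First, during an initial phase it reacts only to the first observation that reaches a time-dependent threshold, and accepts it with a probability that grows over time. We choose these probabilities so that our estimates for stopping and for continuing depend on the base in the same way. The algorithm can then pick the larger estimate without knowing the base.

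Second, if it declines that observation, it pauses for a random time and afterwards accepts only records, that is, observations larger than all earlier ones. Records do not depend on the base. Once a sufficiently large $X_i$ has appeared, even if it was rejected, no poor item can be a record.

### 1.2 Further Related Work

Common base values were studied in mechanism design by Chawla, Malec and Sivan [3]. Immorlica, Singla and Waggoner [8] proved prophet inequalities for the more general model of linear correlations. As noted in [4], their approach gives $1/8$ in our setting. Their augmentation lemma shows that the threshold $\mu/2$ still earns $\mu/2$ after non-negative bonuses are added to the rewards. Here the benchmark includes the bonus as well. AmaniHamedani et al. [2] consider rewards that are independent conditionally on one of $K$ hidden worlds, with no additive structure, and show that the optimal ratio is then $\Theta(1/K)$.

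Some of our ingredients have well-known precedents. Comparing the prophet with the values given by backward induction goes back to Hill and Kertz [6]. Acceptance probabilities that compensate for a shrinking survival probability appear in the work of Alaei [1] and in online contention resolution. Accepting only records after a waiting period is the classical secretary rule; see [5].

## 2 An Improved Bound for Single-Threshold Policies

In this section and the next, we condition on $Z=z$ and prove guarantees for every $z\ge0$. Averaging over $Z$ then gives competitive ratios. The *gain* of a rule is the value $X_i$ of the item it accepts, or $0$ if it accepts none. After adding the last-item fallback, the reward is at least $z$ plus the gain. Let $F_i(t)=\Pr[X_i<t]$ and $F(t)=\prod_iF_i(t)=\Pr[M<t]$.

**Theorem 1.** *There are thresholds $t_1\le t_2$, depending only on $F$, such that the policy in $\mathrm{ST}^\star$ that uses $t_1$ with probability $5/9$ and $t_2$ with probability $4/9$ has expected reward at least $\frac49(\mu+z)$ for every $z\ge0$. In particular, for each distribution of $Z$, one of the two deterministic thresholds is $4/9$-competitive.*

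We may assume $\mu>0$. For $t\in\mathbb R$, let $V(t)\ge 0$ be the expected gain from accepting the first $X_i\ge t$. For $t\ge0$, define
$$H(t)=\int_t^\infty\frac{1-F(x)}{F(x)}\,dx\in[0,\infty].$$
The next lemma follows from the threshold dynamics of [4, Claim 2 and Theorem 1]. We include the short argument because we allow atoms and unbounded supports.

**Lemma 1.** *For every $t\ge0$, $V(t)\ge\min\{t,H(t)\}$.*

*Proof.* If $F(t)=0$, the rule stops almost surely and $V(t)\ge t$. Otherwise, for $x\ge t$, the probability of a gain of at least $x$ is
$$\sum_i(1-F_i(x))\prod_{j<i}F_j(t)\ \ge\ \frac{F(t)}{F(x)}\sum_i(1-F_i(x))\prod_{j<i}F_j(x)=F(t)\,\frac{1-F(x)}{F(x)}.$$
For $0<x<t$ this probability is $1-F(t)$. Integrating gives $V(t)\ge(1-F(t))\,t+F(t)H(t)$. ∎

The function $H$ is non-increasing, and it tends to $0$ because $\mu<\infty$. Let
$$t_1=\inf\{t\ge0: H(t)\le t\}.$$
Monotone convergence gives $H(t_1)\le t_1$, and $t_1>0$ because $H(0)\ge\mu>0$. On $[t_1,\infty)$, the function $t-H(t)$ is continuous, starts at a value at most $t_1$, and tends to infinity. We can thus choose $t_2\ge t_1$ with $t_2-H(t_2)=t_1$. Put $\delta=t_2-t_1=H(t_2)$.

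**Lemma 2.** *We have $V(t)\ge t$ for $t\le t_1$, and $V(t)\ge\min\{t,\delta\}$ for $t\le t_2$. Moreover, $\mu\le\frac54t_1+\delta$.*

*Proof.* The first claim is trivial for $t<0$ and follows from Lemma 1 for $0\le t<t_1$. It extends to $t_1$ because $V$ is left-continuous, by dominated convergence. For $t\in(t_1,t_2]$ we have $H(t)\ge\delta$, so Lemma 1 gives the second claim.

For the last claim, note that
$$\int_{t_1}^{t_2}\frac{dx}{F(x)}=\delta+H(t_1)-H(t_2)=H(t_1)\le t_1.$$
As in [4, Corollary 5], we apply the Cauchy–Schwarz inequality to $\sqrt F$ and $1/\sqrt F$. This gives $\int_{t_1}^{t_2}F(x)\,dx\ge\delta^2/t_1$. Hence
$$\mu=\int_0^\infty(1-F(x))\,dx\le t_1+\Big(\delta-\frac{\delta^2}{t_1}\Big)+H(t_2)\le t_1+\frac{t_1}4+\delta.\qquad∎$$

*Proof of Theorem 1.* The expected reward is at least $z+\frac59V(t_1-z)+\frac49V(t_2-z)$. If $z\le t_1$, then $t_2-z\ge\delta$, and Lemma 2 bounds this below by
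$$z+\tfrac59(t_1-z)+\tfrac49\delta=\tfrac49z+\tfrac59t_1+\tfrac49\delta .$$
If $z>t_1$, then $t_2-z<\delta$, and we get at least
$$z+\tfrac49(t_1+\delta-z)\ge\tfrac49z+\tfrac59t_1+\tfrac49\delta .$$
In both cases the right-hand side is at least $\frac49(z+\mu)$, by the last claim of Lemma 2. ∎

## 3 Beyond Single Thresholds

Our algorithm has a parameter $\omega\ge2$. Define
$$a=\omega-2,\qquad h(u)=u-1-\ln u\quad(u\ge1),\qquad b(\omega)=\int_1^\omega\big(h(u)-a\big)^+du .$$
The function $h$ increases continuously from $0$ to $\infty$.

**Theorem 2.** *For every $\omega\ge2$ there is a randomized stopping time $\tau$ for the common-base model, constructed from the distributions of $X_1,\dots,X_n$ alone, such that for every $z\ge0$,*
$$\mathbb E[Y_\tau\mid Z=z]\ \ge\ \frac{\mu+(\omega-1-b(\omega))\,z}{\omega}.\tag{1}$$
*In particular:*

1. *For $\omega=2.079$, the stopping time is $0.481$-competitive for every distribution of $Z$.*
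2. *For $\omega=2$, it satisfies $\mathbb E[Y_\tau]\ge\frac12\mu+(\ln2-\frac14)\,\mathbb E[Z]$.*

The coefficient $\frac12$ in the second statement cannot be increased, since $Z=0$ is the classical problem.

We define the algorithm in Section 3.1. Section 3.2 bounds the prophet's value and analyzes the rule that accepts only records. Section 3.3 analyzes the initial phase, and Section 3.4 combines the estimates.

### 3.1 The Algorithm

Let $m_0=0$, $m_i=\max\{X_1,\dots,X_i\}$ and $R_i(x)=\mathbb E[(X_i-x)^+]$. The optimal stopping values for the sequence $X_1,\dots,X_n$ are
$$v_{n+1}=0,\qquad v_i=\mathbb E[\max\{X_i,v_{i+1}\}]=v_{i+1}+R_i(v_{i+1}).$$
These values are non-increasing in $i$, while the running maximum is non-decreasing. The initial phase ends when they meet the $1/\omega$ quantile of the running maximum. The following lemma makes this precise in the presence of atoms.

**Lemma 3.** *There are $k\in[n]$, $\theta\in[v_{k+1},v_k]$ and numbers $q_i\in\big[\Pr[X_i<\theta],\Pr[X_i\le\theta]\big]$ for $i<k$, such that*
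$$F_k(v_{k+1})\prod_{i<k}q_i\ \le\ \frac1\omega\ \le\ \prod_{i<k}q_i.\tag{2}$$

*Proof.* Let $k$ be the least index with $\prod_{i\le k}F_i(v_{k+1})\le1/\omega$. It exists because $v_{n+1}=0$ and $F_i(0)=0$. Write $P(t)=\prod_{i<k}F_i(t)$.

If $P(v_{k+1})\ge1/\omega$, which includes the case $k=1$, take $\theta=v_{k+1}$ and $q_i=F_i(\theta)$.

Otherwise, the minimality of $k$ gives $P(v_{k+1})<1/\omega<P(v_k)$. Take $\theta=\sup\{t:P(t)\le1/\omega\}\in[v_{k+1},v_k]$. Then
$$\prod_{i<k}\Pr[X_i<\theta]\le\frac1\omega\le\prod_{i<k}\Pr[X_i\le\theta].$$
By continuity, we can choose the $q_i$ in their intervals with product exactly $1/\omega$. ∎

Fix such $k$, $\theta$ and $q_i$. For $0\le i<k$, put
$$s_i=q_1\cdots q_i,\qquad w_i=1/s_i,$$
with $s_0=w_0=1$. By (2), every $w_i$ lies in $[1,\omega]$.

For $k\le j\le n+1$, put $\bar v_j=\min\{v_j,\theta\}$. Thus $\bar v_k=\theta$, and $\bar v_j=v_j$ for $j>k$. For $k\le j\le n$, define
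$$d_j=\bar v_j-\bar v_{j+1}\ge0,\qquad r_j=\Pr[m_{j-1}\le v_{j+1}].$$
The $d_j$ sum to $\theta$, and $r_j$ is non-increasing in $j$. For $u\in[1,\omega]$, define the *restart time*
$$j(u)=\min\{j\in\{k,\dots,n\}: r_j\le h(u)-a\},$$
with $j(u)=n+1$ if this set is empty.

Finally, let $K_k=\omega v_k$, and for $i=k-1,\dots,1$ define
$$C_i=\int_{w_i}^{\omega}\bar v_{j(u)}\,du,\qquad K_i=w_iR_i(\theta)+(1-q_i)(w_i\theta+C_i)+q_iK_{i+1}.\tag{3}$$
None of these quantities depends on $Z$.

> **Algorithm 1.** Draw $U$ uniformly from $[0,\omega]$, independently of the input. Let $I$ be the first index $i<k$ with $w_iY_i+C_i\ge K_{i+1}$, which we call the *alarm*. Set $I=k$ if there is no alarm.
>
> (A) If $I<k$ and $U\le w_I$, accept $Y_I$.
>
> (B) If $I<k$ and $U>w_I$, accept the first $Y_\ell$ with $\ell\ge j(U)$ and $Y_\ell>\max\{v_{\ell+1},Y_1,\dots,Y_{\ell-1}\}$.
>
> (C) If $I=k$, accept the first $Y_\ell$ with $\ell\ge k$ and $Y_\ell\ge v_{\ell+1}$.
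>
> If step $n$ is reached, accept $Y_n$ in any case.

For the rest of the section, fix $Z=z$, and let $\mathcal F_j$ be the $\sigma$-algebra generated by $X_1,\dots,X_j$.

### 3.2 The Prophet and the Record Rule

The rule in case (B) can miss a good item because an earlier item was larger. The prophet has no use for such an item either. To measure this effect on both sides, define
$$\Delta_j=\big(d_j-R_j(m_{j-1})\big)^+\,\mathbf 1\{m_{j-1}>v_{j+1}\}\quad(k\le j\le n),\qquad \Delta=\sum_{j=k}^n\Delta_j .$$
We compare both the prophet and the algorithm with the quantity
$$L=\sum_{i<k}R_i(\theta)+v_k+\sum_{j=k}^n(1-r_j)\,d_j.$$

**Lemma 4.** $\mu\le L-\mathbb E[\Delta]$.

*Proof.* For $k\le j\le n+1$, let $\Phi_j=\max\{m_{j-1},\bar v_j\}+v_j-\bar v_j$. Then $\Phi_{n+1}=M$, and
$$\mathbb E[\Phi_k]=v_k+\mathbb E[(m_{k-1}-\theta)^+]\le v_k+\sum_{i<k}R_i(\theta).$$

Fix $j\in\{k,\dots,n\}$, condition on $\mathcal F_{j-1}$, and write $x=m_{j-1}$. Since $\bar v_{j+1}=v_{j+1}$, we have $\Phi_{j+1}=\max\{x,X_j,v_{j+1}\}$.

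If $x\le v_{j+1}$, then $\mathbb E[\Phi_{j+1}\mid\mathcal F_{j-1}]=v_j=\Phi_j$.

If $x>v_{j+1}$, then $\Phi_j\ge x+v_j-\bar v_j$ and $R_j(x)\le v_j-v_{j+1}$. Therefore
$$\mathbb E[\Phi_{j+1}\mid\mathcal F_{j-1}]-\Phi_j\le R_j(x)-(v_j-\bar v_j)\le\min\{R_j(x),d_j\}=d_j-\Delta_j.$$

The second case has probability $1-r_j$, so $\mathbb E[\Phi_{j+1}-\Phi_j]\le(1-r_j)d_j-\mathbb E[\Delta_j]$. Summing over $j$ proves the lemma. ∎

For $k\le j\le n+1$, let $G_j$ be the gain of the *record rule* started at $j$. This rule accepts the first $\ell\ge j$ with
$$X_\ell>\max\{v_{\ell+1}-z,\ m_{\ell-1}\}.$$
In particular, $G_{n+1}=0$. In case (B), the gain of Algorithm 1 before the fallback is $G_{j(U)}$. The next lemma charges the record rule for the base only when the running maximum is still small at its start.

**Lemma 5.** *For $k\le j\le n$,*
$$\mathbb E\Big[G_j+\sum_{\ell=j}^n\Delta_\ell\ \Big|\ \mathcal F_{j-1}\Big]\ \ge\ \bar v_j-z\,\mathbf 1\{m_{j-1}\le v_{j+1}\}.$$

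*Proof.* Call the left-hand side $Q_j$, set $Q_{n+1}=0=v_{n+1}$, and use backward induction. Let $W=X_j$ if the rule accepts item $j$, and $W=Q_{j+1}$ otherwise. Since all $\Delta_\ell$ are non-negative,
$$Q_j\ge\Delta_j+\mathbb E[W\mid\mathcal F_{j-1}].$$
Write $x=m_{j-1}$.

Suppose $x>v_{j+1}$. The rule accepts exactly when $X_j>x$. We also have $Q_{j+1}\ge v_{j+1}$. This is trivial for $j=n$, and otherwise follows from the induction hypothesis because $m_j\ge x>v_{j+2}$. Hence $W\ge v_{j+1}+(X_j-x)^+$, and
$$Q_j\ge\Delta_j+v_{j+1}+R_j(x)\ge v_{j+1}+d_j=\bar v_j.$$

Suppose $x\le v_{j+1}$. Every $X_j>v_{j+1}$ is accepted, every accepted $X_j$ exceeds $v_{j+1}-z$, and $Q_{j+1}\ge v_{j+1}-z$ by induction. Thus $W\ge\max\{X_j,v_{j+1}\}-z$, and $Q_j\ge v_j-z\ge\bar v_j-z$. ∎

### 3.3 The Initial Phase

We first analyze a proxy for $\omega$ times the gain, in which a restart at $j$ is credited with exactly $\bar v_j$. Define
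$$N=\begin{cases}w_IX_I+C_I&\text{if }I<k,\\ K_k-w_{k-1}z&\text{if }I=k.\end{cases}$$

**Lemma 6.** $\mathbb E[N]\ge K_1-z$.

*Proof.* For $1\le i\le k$, let $N_i$ be the expectation of $N$ when the search for an alarm begins at index $i$. We prove $N_i\ge K_i-w_{i-1}z$ by backward induction. Equality holds for $i=k$.

Let $i<k$. Since $Y_i=X_i+z$, the alarm condition at $i$ is equivalent to
$$w_iX_i+C_i\ \ge\ K_{i+1}-w_iz .$$
The left-hand side is the value of $N$ when the alarm occurs at $i$. The right-hand side is the inductive lower bound on $N_{i+1}$. So the algorithm selects the larger of the two, whatever the value of $z$. By independence,
$$N_i\ge\mathbb E\big[\max\{w_iX_i+C_i,\ K_{i+1}-w_iz\}\big].$$

We may bound this maximum by any choice between its terms, including one that depends on the unobserved $X_i$. Using an auxiliary coin if necessary, take an event $A_i$ of probability $1-q_i$ with $\{X_i>\theta\}\subseteq A_i\subseteq\{X_i\ge\theta\}$. Then $\mathbb E[X_i\mathbf 1_{A_i}]=R_i(\theta)+(1-q_i)\theta$. Choosing the first term on $A_i$ and the second elsewhere gives
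$$N_i\ge w_iR_i(\theta)+(1-q_i)(w_i\theta+C_i)+q_i(K_{i+1}-w_iz)=K_i-w_{i-1}z,$$
by (3) and $q_iw_i=w_{i-1}$. The case $i=1$ is the lemma. ∎

The restart times were chosen to make the following inequality hold.

**Lemma 7.** $K_1\ge L$.

*Proof.* Multiply the recursion in (3) by $s_{i-1}$ and sum over $i<k$. This gives
$$K_1=\sum_{i<k}\frac{R_i(\theta)}{q_i}+\sum_{i<k}(s_{i-1}-s_i)(w_i\theta+C_i)+s_{k-1}\,\omega v_k.\tag{4}$$
The first sum is at least $\sum_{i<k}R_i(\theta)$. By (2) and $v_k\ge\theta$, the last term is at least $s_{k-1}\omega\theta+v_k-\theta$.

For the middle sum, define $c_j\ge1$ by $h(c_j)=a+r_j$. Since $r_j$ is non-increasing, $j(u)\le j$ holds if and only if $u\ge c_j$. Thus $\bar v_{j(u)}=\sum_{j=k}^nd_j\mathbf 1\{u\ge c_j\}$. Together with $\theta=\sum_jd_j$, this yields
$$w_i\theta+C_i=\sum_{j=k}^nd_j\Big(w_i+\int_{w_i}^\omega\mathbf 1\{u\ge c_j\}\,du\Big)\ge\sum_{j=k}^nd_j\big(\omega-(c_j-w_i)^+\big).$$
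The function $s\mapsto(c_j-1/s)^+$ is non-decreasing and $w_i=1/s_i$, so
$$\sum_{i<k}(s_{i-1}-s_i)(c_j-w_i)^+\le\int_0^1\Big(c_j-\frac1s\Big)^+ds=c_j-1-\ln c_j=a+r_j.$$
The middle sum in (4) is therefore at least $(1-s_{k-1})\omega\theta-\sum_jd_j(a+r_j)$. Adding the three bounds, we obtain
$$K_1\ge\sum_{i<k}R_i(\theta)+v_k+\sum_{j=k}^nd_j\,(\omega-1-a-r_j)=L.\qquad∎$$

### 3.4 Proof of Theorem 2

Let $\Gamma$ be the gain of Algorithm 1 before the last-item fallback. Let $g_j$ be the expected gain from accepting the first $\ell\ge j$ with $Y_\ell\ge v_{\ell+1}$, with $g_{n+1}=0$. Averaging over $U$ and using independence,
$$\omega\,\mathbb E[\Gamma]=\mathbb E\Big[\mathbf 1\{I<k\}\Big(w_IX_I+\int_{w_I}^\omega G_{j(u)}\,du\Big)\Big]+\Pr[I=k]\,\omega g_k.\tag{5}$$
We compare (5) with $\mathbb E[N]$.

**Case (C).** We claim that $g_j\ge v_j-zF_j(v_{j+1})$ for $j\le n$. If $X_j\ge v_{j+1}$, the item is accepted. Otherwise, either it is accepted and $X_j\ge v_{j+1}-z$, or the rule continues and earns $g_{j+1}\ge v_{j+1}-z$ by backward induction. Taking expectations proves the claim. Now (2) gives
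$$\omega g_k\ge\omega v_k-\omega F_k(v_{k+1})\,z\ge K_k-w_{k-1}z.\tag{6}$$

**Case (B).** Fix $u\in[1,\omega]$. The event $B_u=\{I<k,\ w_I<u\}$ belongs to $\mathcal F_{k-1}$. If $j(u)=n+1$, then $G_{j(u)}=\bar v_{j(u)}=0$. If $j(u)\le n$, then Lemma 5 gives
$$\mathbb E\big[\mathbf 1_{B_u}(\bar v_{j(u)}-G_{j(u)})\big]\le z\,r_{j(u)}+\mathbb E[\Delta]\le z\,(h(u)-a)^++\mathbb E[\Delta].$$
Moreover, $j(u)\le n$ implies $u-1\ge h(u)\ge a$. All such $u$ therefore lie in $[\omega-1,\omega]$, an interval of length one. Integrating over $u$ yields
$$\mathbb E\Big[\mathbf 1\{I<k\}\Big(C_I-\int_{w_I}^\omega G_{j(u)}\,du\Big)\Big]\le b(\omega)\,z+\mathbb E[\Delta].\tag{7}$$

**Combining the bounds.** We use (5)–(7), then Lemmas 6 and 7, and finally Lemma 4:
$$\begin{aligned}\omega\,\mathbb E[\Gamma]&\ge\mathbb E[N]-b(\omega)z-\mathbb E[\Delta]\\&\ge L-\mathbb E[\Delta]-(1+b(\omega))z\\&\ge\mu-(1+b(\omega))z.\end{aligned}$$
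The reward is at least $z+\Gamma$, so (1) follows.

**The constants.** An antiderivative of $h$ is $u^2/2-u\ln u$. For $\omega=2$ we get $b(2)=\frac32-2\ln2$. The coefficient of $z$ in (1) is then $\ln2-\frac14$, which proves the second statement.

For $\omega=2.079$, let $c>1$ solve $h(c)=a=0.079$. Since $\ln1.453<0.374$, we have $h(1.453)>0.079$, and hence $c<1.453$. Using $\ln c=c-1-a$ and $\ln2.079>0.7318$,
$$\begin{aligned}b(\omega)=\int_c^\omega(h(u)-a)\,du&=\Big(2\omega-\frac{\omega^2}2\Big)-\omega\ln\omega+\Big(\frac{c^2}2-c\Big)\\&<1.9969-1.5214-0.3973=0.0782.\end{aligned}$$
Thus $\omega-1-b(\omega)>1$, and (1) is at least $(\mu+z)/2.079\ge0.481\,(\mu+z)$. Averaging over $Z$ proves the first statement. ∎

## 4 Discussion

A hidden additive base lowers the optimal competitive ratio by at most $0.019$ compared with the independent case, even when the distribution of the base is unknown. Together with [4, Proposition 5], our results give
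$$\frac49\ \le\ \text{ratio of }\mathrm{ST}^\star\ <\ 0.475\ <\ 0.481\ \le\ \text{optimal ratio}\ \le\ \frac12.$$
When the distribution of $Z$ is known, the ratio $0.481$ is also achieved by a deterministic rule, obtained by fixing a suitable value of $U$.

We have not settled whether the optimal ratio equals $1/2$. At $\omega=2$, the only term separating (1) from that bound is $b(2)\approx0.114$. It pays for the possibility that the algorithm restarts while the running maximum is still small. Algorithm 1 chooses its acceptance probability and its restart time without regard to the size of the observation that raised the alarm. Letting them depend on that observation is a natural next step.
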